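# Truncated Kurtosis Governs the Cost of Compression in Autoregressive Processes with IID Symmetric Innovations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long an $n$-dimensional vector autoregressive (VAR) process must be observed, through $m$ linear measurements per time step, before its transition matrix can be estimated to accuracy $\epsilon$. For Gaussian innovations the answer is known to be about $n^3/(m^2\epsilon^2)$, whether one subsamples or projects. We show that more generally it is $n^3/(\kappa m^2\epsilon^2)$ up to logarithmic factors, where $\kappa=\mathbb E[\omega^2\min(\omega^2,n/m)]$ is the kurtosis of an innovation $\omega$ truncated at the compression ratio. Here the transition matrix has operator norm at most a fixed $\sigma<1$, the innovations are iid and symmetric with unit variance and known law, and $\epsilon^2$ is the squared Frobenius error per row. The lower bound covers every adaptive linear sensing scheme and assumes a smooth innovation density. The upper bound is attained in polynomial time by an adaptive scheme, provided that $m\ge C\log n$ and that innovations larger than $\sqrt n$ do not dominate $\kappa$. For Student innovations with $2<\alpha<4$ degrees of freedom the answer is $n(n/m)^{\alpha/2}/\epsilon^2$. Non-adaptive random projections attain it, while subsampling still needs $n^3/(m^2\epsilon^2)$ steps for small $\epsilon$.**

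***Index Terms*—system identification, autoregressive processes, compressive measurements, heavy tails, adaptive sensing, minimax theory.**

## I. Introduction

A vector autoregressive (VAR) process with state $x_t\in\mathbf R^n$ follows the recursion

$$x_{t+1}=Ax_t+w_t,\qquad x_0=0, \tag{1}$$

where $A$ is the *transition matrix* and the $w_t$ are independent *innovations*. In a large system one can often record only $m\ll n$ linear measurements of each state. The missing measurements must then be made up by observing for longer.

Rao, Javidi, Eldar and Goldsmith [1] found the exchange rate for Gaussian innovations. About $n^3/(m^2\epsilon^2)$ time samples are needed for accuracy $\epsilon$, so compression by a factor $n/m$ costs a factor $(n/m)^2$ in time. Their bounds are the same for random coordinates and for random projections. The factor $(n/m)^2$ also remains in their bounds for sparse and low-rank $A$.

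The innovations in many applications are far from Gaussian. Stock returns, for example, have a tail index near three [2]. This raises two questions. Is the quadratic cost intrinsic to compression? Is there any statistical reason to build a compressive sensor when one could simply subsample?

### A. Contribution

We determine the cost of compression as a function of the innovation law. Let the entries of the $w_t$ be iid copies of a symmetric unit-variance variable $\omega$ of known law, and let $\|A\|_2\le\sigma<1$. Up to logarithmic factors, the best linear sensing scheme needs

$$T\asymp\frac{n^3}{\kappa\,m^2\epsilon^2},\qquad \kappa=\mathbb E\big[\omega^2\min(\omega^2,n/m)\big], \tag{2}$$

time samples to reach $\frac1n\mathbb E\|\hat A-A\|_F^2\le\epsilon^2$, for $\epsilon$ below a constant. The lower bound assumes a smooth density. The upper bound assumes $m\ge C\log n$ and a condition on extreme innovations. Since $\kappa$ ranges from order $1$ to order $n/m$, every cost between quadratic and linear occurs.

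For Student innovations with $2<\alpha<4$, the cost is $(n/m)^{\alpha/2}$. The random projections of [1], with a new estimator, attain this cost and are therefore nearly optimal among all adaptive linear schemes. Subsampling still pays $(n/m)^2$ once $T$ exceeds a polynomial in $n$. The gain does not come from reconstructing the state: for these laws, $m$ measurements of an innovation vector explain a vanishing fraction of its energy as $n/m\to\infty$.

Our loss is weaker than the operator norm used in [1], and we require independent innovation coordinates. All proofs are in the appendices.

### B. Related Work

The quadratic cost appears in [1] for VAR processes and in [3] for covariance estimation from iid data. Later work on VAR processes with missing entries treats sparse matrices [4], temporally dependent sampling [5] and general convex constraints [6]. These papers assume Gaussian or sub-Gaussian innovations and use second moments of the data. Under independent sampling, their guarantees cost at least the square of the inverse sampling rate.

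With complete observations, work on heavy-tailed VAR processes mostly aims to retain the light-tailed rate [7], [8]. Infinite-variance innovations are known to accelerate convergence in $T$ [9]. Our effect is different, since the variance is finite and the gain is in the exponent of $n/m$. Sparse inputs have also been used for blind identification [10], whereas our innovations need not be sparse.

The closest precursor is the work of Gribonval, Cevher and Davies [11] on reconstructing a single iid vector from Gaussian measurements. They showed that a finite fourth moment makes sparse decoding worse than least squares under strong undersampling, and that infinite variance permits accurate reconstruction. Our range $2<\alpha<4$ lies between these cases. We know of no earlier result of the form (2).

We borrow several techniques. Combining the van Trees inequality [12] with a bound on the trace of the Fisher information follows [13]. Averaging the sensing effort over coordinates to handle adaptivity follows [14]. Independent views of a state come from [1], and subsampling before searching for large entries comes from [15]. Estimation by stochastic approximation along a monotone field is studied in [16]. The new ingredients are the bound of Lemma 1 and the two-term update (7).

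Section II sets up the problem. Section III gives the lower bounds, and Section IV gives the estimator and its guarantees.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $e_i$ are the coordinate vectors, and $\mathbf 1(\cdot)$ is an indicator. Projections are orthogonal. Positive constants $c,C$ may change between lines. They depend only on $\sigma$ and on the constants in the assumptions in force.

## II. Problem Description

Let $n\ge3$ and $1\le m\le n$, and fix $\sigma\in(0,1)$. The process follows (1) with $\|A\|_2\le\sigma$. All entries of all $w_t$ are independent copies of a symmetric variable $\omega$ with $\mathbb E\omega^2=1$. The law of $\omega$ is known and may depend on $n$.

We observe $y_t=M_tx_t$ for $1\le t\le T$, with known $M_t\in\mathbf R^{m\times n}$. We consider three scenarios.

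1) *Subsampling:* $M_t$ selects $m$ uniformly random coordinates, independently at each time.

2) *Random projections:* the rows of all $M_t$ are independent standard Gaussian vectors. Up to a rescaling of rows, this is the compressive model of [1].

3) *Adaptive sensing:* $M_t$ is any measurable function of $y_1,\dots,y_{t-1}$ and of external randomness. This includes the first two scenarios.

The risk of a scheme is

$$\inf_{\hat A}\ \sup_{\|A\|_2\le\sigma}\ \frac1n\,\mathbb E\|\hat A-A\|_F^2 .$$

We denote it by $\mathcal R_{\rm sub}$ and $\mathcal R_{\rm proj}$ in the first two scenarios. Its infimum over all adaptive schemes is $\mathcal R_*$.

Put $k=n/m$ and define the tail energy $\tau(u)=\mathbb E[\omega^2\mathbf 1(\omega^2>u)]$. It is nonincreasing, and $1-u\le\tau(u)\le1$. Hence

$$\kappa=\int_0^k\tau(u)\,du,\qquad \tfrac12\le\kappa\le k,\qquad u\tau(u)\le\kappa\quad(0<u\le k). \tag{3}$$

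The lower bounds use a smoothness assumption.

**(S)** $\omega$ has density $e^{-V}$, with $V$ twice continuously differentiable and $V''\le\Lambda$.

This holds for Student laws. It also holds for any law with an independent Gaussian summand of variance $1/\Lambda$. It excludes arithmetic effects, such as reading a whole vector of signs from one real number.

The general upper bound uses a tail assumption.

**(T)** $k\,\tau(n)\le\kappa/2$.

In words, entries that exceed the typical norm of the whole innovation vector contribute at most half of $\kappa$. For a fixed law with a finite fourth moment or with a power tail of index $\alpha>2$, (T) holds once $m$ exceeds a constant.

## III. Fundamental Bounds in Estimation

Our first theorem limits what any linear sensing scheme can achieve.

**Theorem 1.** *Under (S), for every $T\ge1$,*

$$\mathcal R_*\ \ge\ c\,\min\Big(1,\ \frac{n^3}{\kappa\,m^2T}\Big).$$

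Thus the quadratic cost is unavoidable, even adaptively, for smooth laws of bounded kurtosis. Since $\|\cdot\|_2^2\ge\frac1n\|\cdot\|_F^2$, the bound also applies to the squared operator norm.

The second theorem shows that subsampling gains nothing from $\kappa$ over long horizons.

**Theorem 2.** *Assume (S) with $|V''|\le\Lambda$, and let $u_0\ge1$ satisfy $\tau(u_0)\le m/n$. If $T\ge u_0^2n^5$, then*

$$\mathcal R_{\rm sub}\ \ge\ c\,\frac{n^3}{m^2T}.$$

A Student law with $\alpha>2$ degrees of freedom satisfies these hypotheses with $u_0=Ck^{2/(\alpha-2)}$. The required horizon is then polynomial in $n$.

### Proof Outline

1) *Recoverable energy.* We first bound how much of an innovation vector can be explained by two rounds of linear measurements.

**Lemma 1.** *Assume (S). Let $u\in\mathbf R^d$, $d\le n$, have iid entries distributed as $\omega$. Let $\Pi$ be a fixed projection. Let $\Pi'$ be a projection of rank at most $2m$ that is a function of $\Pi u$ and whose range contains that of $\Pi$. Then*

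$$\mathbb E\big\|\mathbb E[u\mid \Pi u,\Pi'u]\big\|^2\le Cm\kappa .$$

2) *A hard family.* Let $d=\lfloor n/2\rfloor$ and $d'=n-d$, and consider

$$A=\begin{bmatrix}0&0\\B&0\end{bmatrix},\qquad B\in\mathbf R^{d'\times d}. \tag{4}$$

Split $w_{t-1}=(u_t,g_{t-1})$ into blocks of sizes $d$ and $d'$, and set $u_0=0$ in this construction. Then $x_t=(u_t,\ Bu_{t-1}+g_{t-1})$. The score of the complete trajectory with respect to $B$ is

$$\Xi=\sum_{t=1}^{T-1}V'(g_t)\,u_t^\intercal ,$$

with $V'$ applied entrywise. Let $Y$ consist of all measurements and all external randomness. The trace of its Fisher information is $\mathcal I(B)=\mathbb E_B\|\mathbb E_B[\Xi\mid Y]\|_F^2$.

**Lemma 2.** *Assume (S). There is $c_1>0$ with the following property. If $\delta^2\le c_1/n$, and a scheme has $\mathcal I(B)\le n^2/\delta^2$ for all $B$ with entries in $[-\delta,\delta]$, then its risk is at least $n\delta^2/200$.*

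3) *Information per step.* After revealing extra measurements, the conditional mean of each term of $\Xi$ factors. The factor from $g_t$ has energy $\mathcal O(m)$, and by Lemma 1 the factor from $u_t$ has energy $\mathcal O(m\kappa)$. This gives $\mathcal I(B)\le Cm^2\kappa T$. Under subsampling and for small $B$, the bound improves to $Cm^2T$.

Appendices A and B give the details.

## IV. Achievable Estimation Error Bounds

Large innovations remain visible after compression, so we use them as instruments for estimating $A$. The difficulty is that a large entry of the state may be the echo of an earlier shock. An echo is correlated with other coordinates, and a plain instrumental-variable step may then point the wrong way. We correct this with a second term, which correlates the instrument with the preceding state.

A *sketch* of a vector $\xi$ is $G\xi$, where $G$ is a fresh standard Gaussian $b\times n$ matrix and $b=\lfloor m/3\rfloor$. Its *back-projection* $G^\intercal G\xi/b$ has mean $\xi$ and mean squared norm at most $Ck\|\xi\|^2$. For a unit vector $a$, the *read-out* of $a^\intercal\xi$ and its *residual* are

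$$\hat\xi_a=\frac{(Ga)^\intercal G\xi}{\|Ga\|^2},\qquad \rho=\frac{\|G\xi-\hat\xi_a\,Ga\|}{\|Ga\|}.$$

For general $a$, apply these formulas to $a/\|a\|$ and multiply by $\|a\|$. Both are zero if $a=0$.

The estimator has a threshold $\theta$ and a sampling rate $q\in(0,1]$. Put $\Gamma=1/(1-\sigma^2)$ and $r=10\sqrt{n\Gamma}$, and define

$$D=\mathbb E\big[\omega^2\mathbf 1(4\theta^2<\omega^2\le n)\big],\qquad L=\tau\Big(\frac{\theta^2}{36^2\,\Gamma\log^2n}\Big)+\frac1{n^2}. \tag{5}$$

Let $\eta(u)=\operatorname{sign}(u)\min\{(|u|-\theta)_+,\,r\}$ be the clipped soft threshold. Let $\ell=\mathcal O(\log(nT))$ be the least positive integer with $\sigma^{2\ell}n\Gamma T^2\le1$.

Divide time into rounds of $\ell+2$ steps, and start from $\hat A_1=0$. In round $j$, write $\hat A=\hat A_j$ and call the last three states $x^-,x,x^+$. Proceed as follows.

1) Form back-projections $z^-,z,z^+$ of these states. Take one further sketch $G_0x^-$.

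2) From two more sketches, obtain for each $i$ a read-out $\hat x_i$ of $x_i$ and a read-out $\hat p_i$ of $(\hat Ax^-)_i$, with residuals $\rho_i,\rho_i'$. There are two versions.

- *Dense* ($q=1$, $S=I$). Sketch $x$ and $x^-$. Read them along $e_i$ and along row $i$ of $\hat A$, respectively.
- *Masked.* Draw a diagonal matrix $S$ with iid Bernoulli$(q)$ entries. Sketch $Sx$ and $S\hat Ax^-$, and read both along $e_i$.

3) Form the instrument $\zeta\in\mathbf R^n$ by

$$\zeta_i=\phi_i\,\eta(\hat x_i-\hat p_i),\qquad \phi_i=S_{ii}\,\mathbf 1\big(\rho_i,\rho_i'\le\sqrt q\,r\big)\,\mathbf 1\big(\|G_0x^-\|^2\le br^2\big). \tag{6}$$

4) Let $\hat A_{j+1}$ be the Frobenius projection of $\hat A+\gamma_jH$ onto the unit operator-norm ball, where

$$H=(z^+-\hat Az)\,\zeta^\intercal+\beta\,\zeta\,(z^-)^\intercal,\qquad \beta=\frac{8C_1L}{D},\qquad\gamma_j=\frac8{qD(j+1)}. \tag{7}$$

The constant $C_1\ge2\Gamma$ depends only on $\sigma$ and is fixed in Appendix C. The output is the last iterate.

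Each state is sketched at most three times, so the budget $m$ is respected. Each round takes polynomial time. The dense version uses only the non-adaptive measurements of scenario 2.

**Proposition 1.** *There is a constant $C_0\ge1$ such that, if $m\ge C_0\log n$, $\ C_0\,qk\log n\le\theta^2\le n$ and $D>0$, then either version satisfies*

$$\sup_{\|A\|_2\le\sigma}\frac1n\mathbb E\|\hat A-A\|_F^2\le C\,\frac{nk\log(nT)}{T}\cdot\frac{L^3}{qD^4}.$$

Choosing $\theta$ at the most informative scale of $\omega$ gives a bound that matches Theorem 1 up to logarithms.

**Theorem 3.** *Assume (T) and $m\ge C\log n$. For suitable $\theta$ and $q$, the masked estimator gives*

$$\mathcal R_*\le C\,\frac{n^3}{\kappa\,m^2T}\,\log^{11}(n)\log(nT).$$

For power tails, neither masking nor adaptivity is needed.

**Theorem 4.** *Suppose that $c't^{-\alpha}\le\mathbb P(|\omega|>t)\le C't^{-\alpha}$ for all $t\ge1$, where $\alpha>2$. If $m\ge C\log n$, the dense estimator with suitable tuning gives*

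$$\mathcal R_{\rm proj}\le C\,\frac nT\Big(\frac nm\Big)^{\min(\alpha/2,\,2)}\log^7(n)\log(nT).$$

For Student innovations with $\alpha=3$, the sample complexity is thus $n^{5/2}/(m^{3/2}\epsilon^2)$ up to logarithms. For polynomial horizons covered by Theorem 2, the risk of subsampling exceeds that of random projections by a factor of at least $c\sqrt{n/m}/\log^8n$.

Table I lists further cases. Its last row refers to $\omega=(Z+\sqrt{n/s}\,JZ')/\sqrt2$, where $Z,Z'$ are standard normal, $J$ is Bernoulli$(s/n)$, and all three are independent. This law satisfies (S) with $\Lambda=2$. It satisfies (T) for large $m$ because $k\tau(n)\le\mathbb E\omega^4/m\le3n/(sm)$.

| Innovation law | Order of $\kappa$ | Time samples | Attained by |
|---|---|---|---|
| Gaussian | $1$ | $n^3/(m^2\epsilon^2)$ | the estimator of [1] |
| Student, $\alpha>4$ | $1$ | $n^3/(m^2\epsilon^2)$ | dense estimator |
| Student, $2<\alpha<4$ | $(n/m)^{2-\alpha/2}$ | $n(n/m)^{\alpha/2}/\epsilon^2$ | dense estimator |
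| Gaussian plus $s$ jumps per step, $m\le s\le n$ | $n/s$ | $n^2s/(m^2\epsilon^2)$ | masked estimator |

TABLE I: Optimal sample complexity over all linear sensing schemes, up to logarithms, for $m\ge C\log n$.

All four theorems also hold for estimating the stationary lag-one covariance $\Sigma^1=\sum_{j\ge0}A^j(A^\intercal)^{j+1}$. For the lower bounds, $\Sigma^1=A^\intercal$ in the family (4). For the upper bounds, project $\hat A$ onto $\{\|A\|_2\le\sigma\}$, where the map $A\mapsto\Sigma^1$ is $C$-Lipschitz in the Frobenius norm.

## V. Conclusion

For strictly contractive VAR processes with iid symmetric innovations satisfying (S) and (T), compression to $m\ge C\log n$ measurements costs a factor $(n/m)^2/\kappa$ in observation time, up to logarithms. The quadratic law is the case of bounded kurtosis. For Student innovations with $2<\alpha<4$, random projections are nearly optimal, and at small error they are polynomially better than subsampling.

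We have not optimized the logarithms or the dependence on $\sigma$. We leave open whether (2) can be attained in operator norm, without knowing the innovation law, or non-adaptively for every law.

## Appendix A: Proof of Lemma 1

Fix $i$ and write $Y=(\Pi u,\Pi'u)$. Let $P_a$ and $\mathbb E_a$ be the law of $Y$ and the expectation when $u_i$ is set to $a$. Put $\lambda(a)=\mathbb E_a\|\Pi'e_i\|^2$. Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $2$ and at most the KL divergence. We first show that

$$d_H^2(P_a,P_{a'})\le C\big(1+(a-a')^2\big)\lambda(a'). \tag{8}$$

If $\|\Pi e_i\|^2>1/2$, then $\lambda>1/2$ and (8) is trivial. Otherwise consider the event $O=\{\|\Pi'e_i\|^2\le1/2\}$, which is determined by $\Pi u$. Let $\tilde\Pi=\Pi'$ on $O$ and $\tilde\Pi=\Pi$ off $O$. Let $\tilde P_a$ be the law of $\tilde Y=(\Pi u,\tilde\Pi u)$. The vector

$$v=\frac{(I-\tilde\Pi)e_i}{1-\|\tilde\Pi e_i\|^2}$$

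is a function of $\Pi u$. It satisfies $v_i=1$, $\ \Pi v=\tilde\Pi v=0$ and $\|v-e_i\|^2\le2\|\Pi'e_i\|^2$.

The map $F_h(u)=u+hv$ leaves $\tilde Y$ unchanged. It sends the hyperplane $\{u_i=a'\}$ bijectively onto $\{u_i=a'+h\}$. It also preserves Lebesgue measure. Indeed, let $\mathcal N=\ker\Pi\cap e_i^\perp$. Then $v$ is constant on cosets of $\mathcal N$, and all its values lie in a single coset. So $F_h$ is a translation within each coset followed by a fixed translation.

Push the law of $u$ given $u_i=a'$ forward by $F_h$. Its KL divergence from the law of $u$ given $u_i=a'+h$ is

$$\psi(h)=\mathbb E_{a'}\sum_{l\ne i}\big[V(u_l+hv_l)-V(u_l)\big]\ge0 .$$

By data processing and $V''\le\Lambda$,

$$d_H^2(\tilde P_{a'},\tilde P_{a'+h})\le\psi(h)\le\psi(h)+\psi(-h)\le2\Lambda h^2\lambda(a').$$

The laws $P_a$ and $\tilde P_a$ agree on $O$. Moreover $P_{a'}(O^c)\le2\lambda(a')$ and $P_a(O^c)\le2P_{a'}(O^c)+2d_H^2(\tilde P_a,\tilde P_{a'})$. Now (8) follows from

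$$d_H^2(P_a,P_{a'})\le d_H^2(\tilde P_a,\tilde P_{a'})+P_a(O^c)+P_{a'}(O^c).$$

Next let $f(Y)=\mathbb E[u_i\mid Y]$, $\ s(a)^2=\mathbb E_af^2$ and $\lambda_i=\mathbb E\lambda(\omega)$. By Markov's inequality, some $a'$ satisfies $|a'|\le2$, $\lambda(a')\le4\lambda_i$ and $s(a')^2\le4\mathbb Ef^2$. Cauchy–Schwarz gives

$$|\mathbb E_af-\mathbb E_{a'}f|\le d_H(P_a,P_{a'})\,\big(s(a)+s(a')\big).$$

Since $\mathbb E\omega=0$, a second application yields

$$\mathbb Ef^2=\mathbb E[u_if]=\mathbb E\big[\omega(\mathbb E_\omega f-\mathbb E_{a'}f)\big]\le3\sqrt{\mathbb E[\omega^2d_H^2(P_\omega,P_{a'})]}\,\sqrt{\mathbb Ef^2}.$$

With (8), we obtain $\mathbb Ef^2\le C\lambda_i+C\,\mathbb E[\omega^2\min(1,\lambda_i\omega^2)]$. Finally, $\sum_i\lambda_i\le2m$. The sum over $i$ is therefore at most $Cm+C\,\mathbb E[\omega^2\min(n,2m\omega^2)]\le Cm\kappa$. ∎

## Appendix B: Proofs of the Lower Bounds

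Integration by parts against smooth cutoffs gives the following consequences of (S): $\mathbb EV'(\omega)=0$, $\ \mathbb EV'(\omega)^2\le\Lambda$ and $\mathbb EV'(\omega)^4\le3\Lambda^2$.

*Proof of Lemma 2.* Give the entries of $B$ independent priors with density $\delta^{-1}\cos^2(\pi a/2\delta)$ on $[-\delta,\delta]$. Let $\Xi_0$ be the score of this prior, so that $\mathbb E\|\Xi_0\|_F^2=\pi^2dd'/\delta^2$. We may assume that the estimate $\hat B$ has entries in $[-\delta,\delta]$.

The estimate is a fixed function of the trajectory and the external randomness. Integrating by parts in each entry of $B$ therefore gives $\mathbb E\langle\hat B-B,\ \Xi+\Xi_0\rangle=dd'$. In this identity we may replace $\Xi$ by $\mathbb E_B[\Xi\mid Y]$, which is uncorrelated with $\Xi_0$. Cauchy–Schwarz and $n^2/5\le dd'\le n^2/4$ yield

$$\mathbb E\|\hat B-B\|_F^2\ge\frac{(dd')^2}{\mathbb E\,\mathcal I(B)+\pi^2dd'/\delta^2}\ge\frac{n^2\delta^2}{100}.$$

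The loss never exceeds $n^2\delta^2$. A matrix of this size with independent centered entries bounded by $\delta$ has $\mathbb E\|B\|_2\le C\delta\sqrt n$ [17, Sec. 4.4]. Hence $\mathbb P(\|B\|_2>\sigma)\le1/200$ if $c_1$ is small. Matrices with $\|B\|_2\le\sigma$ thus contribute at least $n^2\delta^2/200$. ∎

*Proof of Theorem 1.* Fix $B$ and a scheme, and set $M_{T+1}=0$. Let $\Pi_t$ and $Q_t$ project onto the row spaces of the first $d$ and the last $d'$ columns of $M_t$. Let $\Pi_t'$ project onto $\operatorname{range}\Pi_t+\operatorname{range}(B^\intercal Q_{t+1})$, which has dimension at most $2m$.

Let $\mathcal G_t$ be generated by the external randomness, $g_0$, and

$$(\Pi_ju_j,\ \Pi_j'u_j,\ Q_{j+1}g_j),\qquad1\le j\le t .$$

By induction, $\mathcal G_{t-1}$ determines $M_t$, while $\mathcal G_{t-1}$ and $\Pi_tu_t$ together determine $y_1,\dots,y_t$ and $M_{t+1}$. So $Y$ is $\mathcal G_T$-measurable, and $\mathcal I(B)\le\mathbb E\|\mathbb E[\Xi\mid\mathcal G_T]\|_F^2$.

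The pairs $(u_t,g_t)$ are independent. Hence $\mathbb E[V'(g_t)u_t^\intercal\mid\mathcal G_T]=\mathbb E[V'(g_t)u_t^\intercal\mid\mathcal G_t]$, and these terms are martingale differences. Given $\mathcal G_{t-1}$, term $t$ equals

$$\mathbb E[V'(g_t)\mid Qg_t]\ \,\mathbb E[u_t\mid\Pi_tu_t,\Pi_t'u_t]^\intercal\quad\text{evaluated at }Q=Q_{t+1}.$$

Integration by parts along $\ker Q$ shows that the first factor lies in the range of $Q$. Its mean squared norm given $u_t$ is therefore at most $\mathbb E\|QV'(g_t)\|^2\le\Lambda m$. Lemma 1 bounds the second factor.

Thus $\mathcal I(B)\le Cm^2\kappa T$. Apply Lemma 2 with $\delta^2=\min\{c_1/n,\ n^2/(Cm^2\kappa T)\}$. ∎

*Proof of Theorem 2.* Here $u_0$ denotes the constant in the theorem. Suppose that the entries of $B$ are bounded by $\delta$, with $\delta^2\le1/(u_0^2n^3)$.

Given the sampled coordinates, the data split into independent pieces, one for each pair $(u,g)=(u_t,g_t)$. A piece is equivalent to $(u_E,y)$, where

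$$y=g_{E'}+h,\qquad h=B_{E',E^c}\,u_{E^c},\qquad |E|,|E'|\le m .$$

Note that $\mathbb E\|h\|^2\le mn\delta^2\le1/(u_0k)^2$. We bound the second moment of $\mathbb E[V'(g_j)u_i\mid u_E,y]$ for each entry $(j,i)$. It is zero if $j\notin E'$. It is at most $\Lambda$ for each of the at most $m^2$ entries in $E'\times E$.

For $j\in E'$ and $i\notin E$, put $\bar u=u_i\mathbf 1(u_i^2\le u_0)$ and $f=\mathbb E[\bar u\mid y]$, so that $f^2\le u_0$. Replace $u_i$ by $\bar u$ and $V'(g_j)$ by $V'(y_j)$. Then take the conditional expectation, and replace $V'(y_j)$ by $V'(g_j)$ again. Since $V'$ is $\Lambda$-Lipschitz, the second moment is at most

$$C\big(\tau(u_0)+u_0\,\mathbb E\|h\|^2+\mathbb E[V'(g_j)^2f^2]\big).$$

The mutual information between $u$ and $y$ is at most $\mathbb E\sum_{l\in E'}[V(g_l+h_l)-V(g_l)]\le\frac\Lambda2\mathbb E\|h\|^2$. Pinsker's inequality then gives $\mathbb Ef^2\le\Lambda u_0\mathbb E\|h\|^2$. Therefore

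$$\mathbb E[V'(g_j)^2f^2]\le\sqrt{3\Lambda^2u_0\,\mathbb Ef^2}\le C/k .$$

Each of these at most $mn$ entries thus contributes at most $C/k$. Hence $\mathcal I(B)\le C_2m^2T$, and we may take $C_2\ge\max(1,1/c_1)$. For $T\ge u_0^2n^5$, the choice $\delta^2=n^2/(C_2m^2T)$ meets our condition on $\delta$ and that of Lemma 2. ∎

## Appendix C: Proof of Proposition 1

Call $X=a_0+\sum_la_l\omega_l$ *standard* if the $\omega_l$ are independent copies of $\omega$, $|a_0|\le1$ and $\sum_la_l^2\le1$.

**Lemma 3.** *If $X,X'$ are standard, possibly dependent, and $0<t\le\sqrt n$, then*

$$\mathbb E[X^2\mathbf 1(|X'|>t)]\le C\big(\tau(t^2/(36\log^2n))+n^{-2}\big).$$

*Proof.* We have $X^2\mathbf 1(|X'|>t)\le X^2\mathbf 1(|X|>t)+X'^2\mathbf 1(|X'|>t)$, so we may take $X'=X$. Let $t_0=t/(6\log n)$. If $t_0^2\le1/2$, then $\tau(t_0^2)\ge1/2$, and the bound $\mathbb EX^2\le2$ suffices.

Otherwise put $X_1=\sum_la_l\omega_l\mathbf 1(|\omega_l|>t_0)$ and $X_2=X-X_1$. By symmetry, $\mathbb EX_1^2\le\tau(t_0^2)$. Since $\cosh y\le1+y^2$ on $[-1,1]$, we also have $\mathbb Ee^{|X_2|/t_0}\le2e^4$. The function $y^2e^{-y/t_0}$ decreases for $y\ge t/2$, so

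$$X^2\mathbf 1(|X|>t)\le4X_1^2+4X_2^2\mathbf 1(|X_2|>t/2)\le4X_1^2+t^2n^{-3}e^{|X_2|/t_0}.$$

Take expectations. ∎

Call a round *good* if the state $x^{\circ}$ just before it satisfies $\|A^\ell x^\circ\|\le1$. In Steps 1–3 we condition on the entire past before a good round. Write

$$\Delta=A-\hat A,\qquad\mu=\Delta x^-,\qquad x=Ax^-+w,\qquad x^+=Ax+w^+ .$$

Then $\|\Delta\|_2\le2$, and $\mathbb E\|x^-\|^2,\ \mathbb E\|x\|^2\le2n\Gamma$. The variables $w_i$, $\ \mu_i/(2\sqrt\Gamma)$ and $a^\intercal(x-w_ie_i)/\sqrt\Gamma$, for unit $a$, are standard. Let $F_i=\{\max(|w_i|,|\mu_i|)>\theta/3\}$. Lemma 3 with $t=\theta/(6\sqrt\Gamma)$ gives

$$\mathbb E[X^2\mathbf 1(F_i)]\le CL\quad\text{for every standard }X. \tag{9}$$

*Step 1: the read-outs.* For a unit vector $a$, the error and the residual of a read-out have the joint law of

$$N\cdot(Z,\chi_{b-1})/\chi_b,\qquad N=\|\xi-(a^\intercal\xi)a\| .$$

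Here $Z$ is standard normal, $\chi_{b-1}$ and $\chi_b$ are chi variables, and all three are independent. This follows from the independence of $Ga$ and $G(\xi-(a^\intercal\xi)a)$.

In both versions, the scale $N$ of either read-out for coordinate $i$ depends on neither $w_i$ nor $S_{ii}$, and $\mathbb EN^2\le2qn\Gamma$. Let $\nu_i$ be the difference of the two errors. Then $\zeta_i=\phi_i\,\eta(w_i+\mu_i+\nu_i)$. We need three facts.

(a) Let $\mathcal H_i$ be generated by $x^-$, $(w_l)_{l\ne i}$ and $\phi_i$. Given $\mathcal H_i$, the variables $w_i$ and $\nu_i$ are independent and symmetric, and $w_i$ has the law of $\omega$. Indeed, the conditional law of the errors and residuals does not involve $w_i$, and it is unchanged when both errors change sign.

(b) Let $p_0=\mathbb P(\|G_0x^-\|^2\le br^2\mid x^-)$. Markov's inequality for $\chi_b^{-2}$ gives $p_0\|x^-\|^2\le2r^2$. Also,

$$\mathbb P(\phi_i=1\mid x^-,w)\le qp_0,\qquad\mathbb P(\phi_i=1,\ |\nu_i|>\theta/3\mid x^-,w)\le qp_0n^{-3}.$$

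For the second bound, one of the two ratios of error to residual must exceed $\theta/(6\sqrt q\,r)$ in absolute value. Each does so with probability at most

$$\mathbb P(\chi_{b-1}^2<b/4)+\mathbb P\big(|Z|>\theta\sqrt b/(12\sqrt q\,r)\big)\le e^{-cb}+2e^{-c\theta^2/(qk)}.$$

This is at most $n^{-3}/2$ when $C_0$ is large.

(c) $\mathbb P(\phi_i=1,\ |\mu_i+\nu_i|\le r/2)\ge q/2$. Given $S_{ii}=1$, each residual has second moment at most $4qn\Gamma$. Also $\mathbb E\|G_0x^-\|^2\le2bn\Gamma$ and $\mathbb E(\mu_i+\nu_i)^2\le5n\Gamma$. By Markov's inequality, the four conditions fail with total probability at most $0.04+0.04+0.02+0.2$.

*Step 2: the mean update points toward $A$.* Let $K=\Delta^\intercal\Delta$, with columns $K_i$, and put $\xi_i=K_i^\intercal(x-w_ie_i)$. Averaging over the back-projections and over $w^+$ gives

$$\mathbb E\langle H,\Delta\rangle=\mathbb E[\zeta^\intercal Kx+\beta\zeta^\intercal\mu]=\sum_iK_{ii}\,\mathbb E[w_i\zeta_i]+\sum_i\mathbb E[\zeta_i(\xi_i+\beta\mu_i)]. \tag{10}$$

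For the first sum, (a) gives

$$\mathbb E[w_i\zeta_i]=\tfrac12\,\mathbb E\Big[\phi_i|w_i|\big(\eta(\mu_i+\nu_i+|w_i|)-\eta(\mu_i+\nu_i-|w_i|)\big)\Big].$$

The integrand is nonnegative. If $|\mu_i+\nu_i|\le r/2$ and $2\theta<|w_i|\le\sqrt n$, no clipping occurs, and the difference is at least $2|w_i|-2\theta\ge|w_i|$. By (c), $\mathbb E[w_i\zeta_i]\ge qD/4$.

For the second sum, (a) gives $\mathbb E[\eta(w_i+\nu_i)\mid\mathcal H_i]=0$. The function $\eta$ is nondecreasing and 1-Lipschitz, and it vanishes on $[-\theta,\theta]$. Hence

$$\mathbb E[\zeta_i\mid\mathcal H_i]=\pi_i\mu_i,\qquad0\le\pi_i\le\phi_i\,\mathbb P\big(|w_i|+|\mu_i|+|\nu_i|>\theta\mid\mathcal H_i\big).$$

Both $\xi_i$ and $\mu_i$ are $\mathcal H_i$-measurable. The second term of (7) now lets us complete the square:

$$\mathbb E[\zeta_i(\xi_i+\beta\mu_i)]=\mathbb E[\pi_i(\mu_i\xi_i+\beta\mu_i^2)]\ge-\frac{\mathbb E[\pi_i\xi_i^2]}{4\beta}.$$

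By (b) and (9),

$$\mathbb E[\pi_i\xi_i^2]\le q\,\mathbb E\big[\xi_i^2(\mathbf 1(F_i)+n^{-3})\big]\le C_1qL\|K_i\|^2,$$

which fixes $C_1$. We have $\sum_iK_{ii}=\|\Delta\|_F^2$ and $\sum_i\|K_i\|^2\le4\|\Delta\|_F^2$. So (10) yields

$$\mathbb E\langle H,\Delta\rangle\ge q\Big(\frac D4-\frac{C_1L}\beta\Big)\|\Delta\|_F^2=\frac{qD}8\|\Delta\|_F^2. \tag{11}$$

*Step 3: the size of the update.* Since $L\ge D$, we have $\beta\ge1$. Averaging over the back-projections gives

$$\mathbb E\|H\|_F^2\le C\beta^2k\sum_i\mathbb E\big[(\|x^-\|^2+\|w\|^2+\|w^+\|^2)\,\zeta_i^2\big].$$

If $|\nu_i|\le\theta/3$, then $\zeta_i$ vanishes off $F_i$ and $|\zeta_i|\le|w_i|+|\mu_i|$. By (b), the conditional mean of $\zeta_i^2$ given the states is at most $qp_0U_i$, where

$$U_i=\min(r^2,\ 2w_i^2+2\mu_i^2)\,\mathbf 1(F_i)+r^2n^{-3}.$$

By (9), $\mathbb EU_i\le CL$ and $\mathbb E[w_i^2U_i]\le CnL$. The variable $U_i$ is independent of $w^+$ and $(w_l)_{l\ne i}$, and $p_0\|x^-\|^2\le Cn$. Each summand is therefore at most $CqnL$, and

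$$\mathbb E\|H\|_F^2\le C\beta^2kqn^2L. \tag{12}$$

*Step 4: iteration.* Let $a_j$ be the expectation of $\|A-\hat A_j\|_F^2$ restricted to the event that rounds $1,\dots,j-1$ are good. The projection does not increase the distance to $A$. Hence (11) and (12) give

$$a_{j+1}\le\frac{j-1}{j+1}\,a_j+\frac W{(j+1)^2},\qquad W=\frac{Ckn^2L^3}{qD^4}.$$

Since $a_1\le n\le W$, induction gives $a_j\le W/j$. The output has index $j\ge T/(\ell+2)$.

Some round fails to be good with probability at most $T\sigma^{2\ell}n\Gamma\le1/T$. The squared error never exceeds $4n$. The normalized risk is thus at most $W(\ell+2)/(nT)+4/T$, which gives the claim. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $\bar\tau(u)=\tau(u)-\tau(n)$. By (3) and (T), $\int_0^k\bar\tau\ge\kappa/2$. The interval $[0,1/8]$ contributes at most $1/8\le\kappa/4$. So some $u\in[1/8,k]$ satisfies $u\bar\tau(u)\ge\kappa/(4\log8k)$.

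Take $\theta^2=u/4$ and $q=\theta^2/(C_0k\log n)\le1$. By (3) and (5),

$$D=\bar\tau(u)\ge\frac{c\kappa}{u\log n},\qquad L\le\frac{C\kappa\log^2n}u .$$

Therefore $L^3/(qD^4)\le Ck\log^{11}(n)/\kappa$, and Proposition 1 applies. ∎

*Proof of Theorem 4.* Put $\gamma=\alpha/2-1$. The tail assumption gives $\tau(u)\le Cu^{-\gamma}$ for $u>0$ and $\tau(u)\ge cu^{-\gamma}$ for $u\ge1$.

Suppose first that $\alpha<4$. Take $q=1$ and $\theta^2=C_0k\log n$. The ratio $n/\theta^2=m/(C_0\log n)$ exceeds a large constant, so $\tau(n)\le\tau(4\theta^2)/2$. Hence $D\ge c(k\log n)^{-\gamma}$ and $L\le C(k/\log n)^{-\gamma}$. It follows that $L^3/D^4\le Ck^\gamma\log^7n$, and Proposition 1 gives the claim.

For $\alpha\ge4$, take $q=1$ and $\theta=0$, and use $L=1$ in (7). Then $D=1-\tau(n)\ge1/2$, since $n\ge m$ is large. Facts (a) and (c) and the bound $p_0\|x^-\|^2\le2r^2$ are unchanged. Step 2 gives (11) from the simple bounds $\pi_i\le1$ and $\mathbb E\xi_i^2\le2\Gamma\|K_i\|^2$.

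When $\phi_i=1$, each read-out error is at most $r|Z|/\chi_{b-1}$, which has second moment at most $Ck$. Step 3 therefore holds with $U_i=\min(r^2,\ 3w_i^2+3\mu_i^2+Ck)$, and it gives $\mathbb E\|H\|_F^2\le Ck^2n^2$. Step 4 then bounds the risk by $Cnk^2\log(nT)/T$. ∎
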